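# Shortest Prediction Sets for Block-wise Missing Data without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets for a fully observed subject in a linear model, when every labelled subject lacks a block of covariates and every complete covariate vector is unlabelled. The coefficients can be estimated from such data, but no residual is ever observed. If the first $d$ conditional moments of the error are constant, we show that $\kappa+d$ error moments are identified and that the next one in general is not. Here $\kappa$ is the smallest number of modalities never observed together with the response. For Gaussian data with a strong signal, these moments determine the shortest valid prediction set. With two modalities and a linear conditional mean, its expected length at level 95% is about $5.96\sigma$ however large the samples are, against $3.92\sigma$ for the oracle. If the error is assumed independent of the covariates, the optimal relative excess length at a Gaussian law is $\{\pi^2/6+o(1)\}\,t\tanh t/\log n$, where $\cosh t$ is the smallest block-wise residual variance divided by $\sigma^2$.

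**Keywords:** block-missing data, deconvolution, moment problem, prediction sets, semi-supervised inference

## 1. Introduction

Multi-modality studies often record different measurements on different subjects, and regression with the resulting block-missing data has received much attention. Yu et al. (2020) studied sparse linear prediction without imputation. Xue et al. (2021) combined imputation with unlabelled data. Song et al. (2024) obtained root-$n$ confidence intervals for the coefficients from block-missing labelled data and complete unlabelled data, even when no labelled subject is complete. Minimax estimation rates in this setting were established by Risebrow and Berrett (2026). These works concern coefficients and point prediction.

Prediction sets are usually calibrated on observed residuals (Vovk et al., 2005; Lei et al., 2018). Extensions to missing covariates were developed by Zaffran et al. (2023), and calibration within each pattern of modalities was used by Moayedikia (2026). Zaffran et al. (2024) proved that, without assumptions linking the patterns, valid sets are uninformative on rare patterns.

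Another line of work treats targets that are never observed. Armstrong et al. (2022) calibrated empirical Bayes intervals from a few moments. Xie (2026) derived logarithmic rates for posterior quantiles and coverage errors under smoothness conditions, in line with classical deconvolution theory (Carroll and Hall, 1988; Fan, 1991). Zheng et al. (2026) constructed finite-sample valid sets for latent variables under a specified forward model. To our knowledge, the exact cost in length of having to learn the latent distribution has not been determined.

The setting of Song et al. (2024) raises a question that these results leave open. The subjects whose responses we would most like to predict are the unlabelled ones, who have all modalities. Their pattern never occurs in the labelled data, so the residual $Y-X^\top\beta^\star$ cannot be computed for anyone, even if $\beta^\star$ is known. *How short can a valid prediction set for such a subject be?*

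We answer this question in two parts.

1. When finitely many conditional moments of the error are assumed constant, the answer at strong signal depends on the missing pattern through one integer $\kappa$. We give a rule based on $\kappa+d$ moments and a matching lower bound that holds for all sample sizes.
2. When the error is independent of the covariates, as Song et al. (2024) assume, the oracle length is approached at the rate $1/\log n$. We find the exact constant at every signal strength.

Neither rule uses imputation or smoothness of the error distribution. Validity is required over a nonparametric class, and optimality is evaluated at its Gaussian members.

Several of our tools are borrowed. Thresholding at a uniform variable is the randomized Markov inequality of Ramdas and Manole (2023), and with two moments our first rule reduces asymptotically to their randomized Chebyshev interval. The duality between moments and polynomials is classical (Isii, 1962), and Benjamini et al. (2012) applied it to $k$-wise independent bits. We also use an extremal function of Vaaler (1985) and Mehler's formula.

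Section 2 introduces the model and the two rules, and Section 3 states the main results. Section 4 evaluates the constants and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2. Model and Methodology

### 2.1 Model and Data Description

Let
$$Y=X^\top\beta^\star+\epsilon,\qquad \mathbb E X=0,\quad \mathbb E\epsilon=0,\quad \mathbb E(X\epsilon)=0,\tag{1}$$
with $X\in\mathbb R^p$, $\Sigma=\mathbb E(XX^\top)$ and $\sigma^2=\mathbb E\epsilon^2>0$. The covariates are partitioned into modalities.

The labelled data form $K$ groups. Group $k$ contains $n_k$ copies of $(Y,Z^{(k)})$, where $Z^{(k)}=X_{\mathcal I(k)}$ and $\mathcal I(k)$ is a union of modalities. Put $n=\sum_k n_k$. The unlabelled data are $N$ copies of $X$. Following Song et al. (2024), let $\theta^{(k)}$ be the coefficient of the linear projection of $Y$ on $Z^{(k)}$, and let $\delta^{(k)}=Y-Z^{(k)\top}\theta^{(k)}$ have variance $\eta_k^2$. We assume the following.

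(A1) All observations are independent and follow the corresponding marginals of one law $P$.

(A2) The pattern of modalities is fixed. Every modality is observed in some group, and no group observes all of them.

Call $T\subseteq\{1,\dots,p\}$ a *transversal* if it is contained in no $\mathcal I(k)$, and define
$$\kappa=\min\{|T|:T\text{ is a transversal}\}.$$
Thus $\kappa$ is the smallest number of modalities that no group observes together, and $2\le\kappa\le K$.

Fix a large constant $R$ and a set $\Xi$ of pairs $(\Sigma,\beta^\star)$, which may depend on $n$ and may encode sparsity. Write $\|\xi\|_{\psi_2}=\inf\{s:\mathbb E e^{\xi^2/s^2}\le2\}$, with the usual extension to vectors. For $d=0,1,\dots$, let $\mathcal P_d$ consist of the laws satisfying (1) and the next two conditions.

(B1) $(\Sigma,\beta^\star)\in\Xi$, and each of $\|X\|_{\psi_2}$, $\|\epsilon\|_{\psi_2}$, $\|\beta^\star\|_2$ and $\|\Sigma^{-1}\|_{\rm op}$ is at most $R$.

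(B2) $\mathbb E(\epsilon^s\mid X)$ is constant for every integer $0\le s\le d$.

For $\mathcal P_\infty$, replace (B2) by independence of $\epsilon$ and $X$. A *Gaussian benchmark* is a member of $\mathcal P_\infty$ under which $(X,\epsilon)$ is Gaussian and $\sigma\le R/3$.

**Remark 1** *The case $d=0$ treats $X^\top\beta^\star$ as a best linear predictor, and $d=1$ assumes a linear conditional mean. The case $d=2$ is the homoscedastic model of Risebrow and Berrett (2026), and $d=\infty$ is the model of Song et al. (2024).*

Fix $\alpha\in(0,1)$ and let $(X_0,Y_0)\sim P$ be a new subject. A possibly randomized rule $\widehat C$ is *valid over* $\mathcal P_d$ if $\mathbb P\{Y_0\in\widehat C(X_0)\}\ge1-\alpha$ for every $P\in\mathcal P_d$. With $|\cdot|$ denoting Lebesgue measure, our target is
$$\ell_d(P)=\inf\big\{\mathbb E_P|\widehat C(X_0)|:\widehat C\text{ is valid over }\mathcal P_d\big\}.$$
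Let $\phi$ be the standard normal density and $z$ its upper $\alpha/2$ quantile. The oracle length at a Gaussian benchmark is $2z\sigma$.

### 2.2 Moment-based Prediction Sets

Use half of each sample to compute pilot estimators $\hat\beta,\hat\theta^{(k)},\hat\eta_k^2,\hat\sigma^2$. All averages below use the other half. Put $\zeta=(\log n)^{-2}$, and let $U$ be uniform on $(0,1)$ and independent of everything else.

Let $d<\infty$ and $M=\kappa+d$. Write $S=X^\top\beta^\star$, $m_s=\mathbb E\epsilon^s$ and $\nu_{a,b}=\mathbb E(Y^aS^b)$. Then
$$m_s=\sum_{b=0}^s\binom sb(-1)^b\nu_{s-b,b}.\tag{2}$$
There are three ways to obtain a term of (2).

- If $a=0$, then $\nu_{a,b}$ is a moment of the unlabelled data.
- If $b<\kappa$, split $S$ into the contributions of the modalities and expand $S^b$. Each monomial involves fewer than $\kappa$ modalities, so some group observes it together with $Y$.
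- If $1\le a\le d$, then (B2) gives $\nu_{a,b}=\sum_{i=0}^a\binom ai m_i\,\nu_{0,a+b-i}$.

When $s\le M$ and $b\ge\kappa$, we have $s-b\le d$ and $s-b<s$. Hence (2) recursively expresses $m_1,\dots,m_M$ as fixed polynomials in observable moments. Substituting $\hat\beta$ and sample averages gives $\hat m_1,\dots,\hat m_M$, and we set $\hat m_0=1$.

Over polynomials $q(u)=\sum_{s=0}^Mq_su^s$, consider the convex program
$$\text{minimize }\int q_+\quad\text{subject to}\quad q\le1\text{ on }\mathbb R,\qquad\sum_sq_s\hat m_s-\zeta\sum_s|q_s|\ge1-\alpha+\zeta.\tag{3}$$
It is feasible for large $n$, since $q=1$ is allowed. Let $\hat q$ be a feasible choice within $\zeta$ of the infimum. Our first rule is
$$\widehat C_1(x)=\{y:|y|\le\log n,\ \hat q(y-x^\top\hat\beta)\ge U\}.$$

### 2.3 Refinement under Independent Errors

Under independence, $\delta^{(k)}$ is the sum of $\epsilon$ and the independent variable $X^\top\beta^\star-Z^{(k)\top}\theta^{(k)}$, whose law can be learned from the unlabelled data. We propose a short set and use the two samples to certify its coverage. Certifying through the expectation of an observable score is also the idea behind Zheng et al. (2026).

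Fix a small $\gamma>0$. Let $k$ minimize $\hat\eta_k^2$ and put $\hat\rho^2=\hat\eta_k^2/\hat\sigma^2-1$. If $\hat\sigma^2$ or $\hat\rho^2$ lies outside $[R^{-2},R^2]$, return $\widehat C_1$, computed with $d=2$. Otherwise set
$$\hat t=\operatorname{arccosh}(1+\hat\rho^2),\qquad c=\coth\hat t,\qquad J=\lfloor(1-2\gamma)\log n/\hat t\rfloor.$$
For these values, Lemmas 7 and 9 construct a function $\psi:\mathbb R\to[0,1]$, close to the indicator of $[-z,z]$, and a bounded function $g$ such that $\mathbb Eg(x+\hat\rho W)\le\psi(x)$ for all $x$, where $W\sim N(0,1)$.

Let $r_n$ be the pilot accuracy specified in Section 3. Put $\lambda=n^{\gamma-1}$, $\Delta=r_n\log n$ and $\Gamma(v)=v-\lambda v^2$, and define
$$g_0=g,\qquad g_{j+1}(y)=\inf_{|u|\le\Delta}\Gamma\{g_j(y+u)\}.\tag{4}$$
The infimum absorbs the pilot error. The quadratic correction, in the spirit of Catoni (2012), absorbs the sampling error.

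Compute $\delta_i=(Y_i-Z_i^{(k)\top}\hat\theta^{(k)})/\hat\sigma$ in group $k$, and $V_l=(X_l^\top\hat\beta-Z_l^{(k)\top}\hat\theta^{(k)})/\hat\sigma$ in the unlabelled data. Check whether
$$\operatorname{ave}_l\,g_1(x+V_l)\le\psi(x)+\zeta\quad\text{for all }x\in n^{-1}\mathbb Z\cap[-\log n,\log n],\tag{5}$$
$$\operatorname{ave}_i\,g_4(\delta_i)\ge1-\alpha+4\zeta.\tag{6}$$
If both hold, return $\{y:|y|\le\log n,\ \psi((y-x^\top\hat\beta)/\hat\sigma)\ge U\}$. If either fails, return $\widehat C_1(x)$. We call this rule $\widehat C_2$.

## 3. Asymptotic Properties

The upper bounds use the following conditions.

(C1) $\min_kn_k\asymp n$ and $N\gtrsim n$. For some $c_0>0$ and $n^{-1/2}\le r_n\le n^{-c_0}$, we have $\|\hat\beta-\beta^\star\|_2\le r_n$ with probability $1-O(n^{-c_0})$, uniformly over the class considered.

(C2) $r_n=n^{-1/2+o(1)}$, and the bound in (C1) also holds for $\|\hat\theta^{(k)}-\theta^{(k)}\|_2$, $|\hat\eta_k^2-\eta_k^2|$ and $|\hat\sigma^2-\sigma^2|$.

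For fixed $p$, plug-in estimators based on sample second moments have this accuracy with $r_n=n^{-1/2}\log n$, by Bernstein's inequality. For large $p$, the conditions are sparsity requirements on $\Xi$, and suitable estimators are analysed by Song et al. (2024) and Risebrow and Berrett (2026). Our lower bounds use neither condition. They hold even if $\beta^\star$ and the law of $X$ are known.

For an error law $F$, define
$$L_M(F)=\inf\Big\{\int q_+:\ \deg q\le M,\ q\le1,\ \int q\,dF\ge1-\alpha\Big\},\qquad L_M=L_M\{N(0,1)\}.$$

**Theorem 2** *Let $d<\infty$ and $M=\kappa+d$, and assume (C1). For all large $n$, the rule $\widehat C_1$ is valid over $\mathcal P_d$. Along any sequence in $\mathcal P_d$ with a fixed error law $F$,*
$$\limsup_{n\to\infty}\mathbb E|\widehat C_1(X_0)|\le L_M(F).$$
*For $F=N(0,\sigma^2)$, the bound equals $\sigma L_M$.*

This rule keeps only $M$ moments and discards the rest of the $K+1$ observable distributions. The next theorem shows that nothing is lost when the signal is strong.

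**Theorem 3** *Let $d<\infty$ and $M=\kappa+d$. Let $P_0$ be a Gaussian benchmark, and let $T$ be a transversal of size $\kappa$ with $\beta_j^\star\ne0$ for all $j\in T$.*

*(i) The moment $m_{M+1}$ is not identified at $P_0$ within $\mathcal P_d$. Moreover, $\ell_d(P_0)-2z\sigma$ is bounded below by a positive number that does not depend on the sample sizes.*

*(ii) For each $\gamma>0$ there is $b_0=b_0(\gamma,\alpha,\kappa,d,R)>0$ such that, if $\sigma\le b_0\min_{j\in T}|\beta_j^\star|$, then*
$$\ell_d(P_0)\ge\sigma(L_M-\gamma)\qquad\text{for all }n,\ N\text{ and }p.$$

Such a transversal exists whenever each modality contains an active covariate. Together, Theorems 2 and 3 show that $\ell_d(P_0)/\sigma$ tends to $L_{\kappa+d}$ when first $n\to\infty$ and then $\sigma\to0$. Some condition on the signal is needed in (ii). A conformal interval based on group $k$ alone has limiting length $2z\eta_k$, which is close to $2z\sigma$ if that group misses little signal.

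**Theorem 4** *For $m\ge1$, $L_{2m+1}=L_{2m}$. If $\alpha\le1/3$, then $L_2=L_3=4/(3\sqrt\alpha)$. For every $\alpha\in(0,1)$,*
$$L_M=2z\Big\{1+\frac{\pi^2/6+o(1)}{M}\Big\}\qquad\text{as }M\to\infty.$$

Three cases illustrate the role of the pattern in the strong-signal limit, when each modality is active.

- Case (i): some pair of modalities is never observed together with $Y$. Then $\kappa=2$. For $d\le1$ and $\alpha\le1/3$, no rule improves on the randomized Chebyshev interval $x^\top\beta^\star\pm\sigma\sqrt{U/\alpha}$, although every observable distribution is exactly Gaussian.
- Case (ii): there are three modalities and each of three groups misses a different one. Then $\kappa=3$, and a linear conditional mean already gives the length $\sigma L_4$.
- Case (iii): the groups observe all subsets of $r$ modalities, and there are more than $r$ modalities. Then $M=r+1+d$. Measuring one more modality per subject is worth exactly as much as assuming one more constant conditional moment.

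We now turn to independent errors, for which all moments are identified.

**Theorem 5** *Assume (C1) and (C2). Consider Gaussian benchmarks $P_0$ for which $\sigma$ and $\eta=\min_k\eta_k$ do not vary with $n$, and for which $\sigma^2$ and $\eta^2/\sigma^2-1$ lie in $(R^{-2},R^2)$. Define $t>0$ by $\cosh t=\eta^2/\sigma^2$. Then*
$$\ell_\infty(P_0)=2z\sigma\Big[1+\Big\{\frac{\pi^2}{6}+o(1)\Big\}\frac{t\tanh t}{\log n}\Big].\tag{7}$$
*For all large $n$, the rule $\widehat C_2$ is valid over $\mathcal P_\infty$, and its length is at most the right side of (7) with $\pi^2/6$ multiplied by $(1+\gamma)/(1-2\gamma)$.*

The leading relative excess in (7) depends on neither $\alpha$ nor $N$. By Theorem 4, $n$ block-missing subjects are worth $\log n/(t\tanh t)$ exactly known moments.

They can also be compared with complete subjects. With $\beta^\star$ known, the split conformal interval from $m$ complete labelled subjects has relative excess $O(1/m)$, by the usual expansion of expected order statistics (David and Nagaraja, 2003). For calibration, therefore, $O(\log n)$ complete subjects do as well as $n$ block-missing ones.

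## 4. Numerical Illustration

The figures in this section are evaluations of formulas, not simulations. In Table 1, the bound for $L_4$ uses $q(u)=1-\alpha u^4/3$.

| Level | Oracle $2z$ | $L_2=L_3$ | Upper bound for $L_4=L_5$ | Chebyshev $2/\sqrt\alpha$ |
|---|---|---|---|---|
| 90% | 3.29 | 4.22 | 3.75 | 6.32 |
| 95% | 3.92 | 5.96 | 4.46 | 8.94 |
| 99% | 5.15 | 13.33 | 6.66 | 20.00 |

Table 1: Expected lengths in units of $\sigma$.

Setting (E1) of Song et al. (2024) with standard normal errors has $\kappa=2$ and $\eta^2\approx3.90$. At level 95%, the best interval based on one modality has length $7.74$. The limiting length of $\widehat C_1$ is at most $L_2\approx5.96$ for $d\le1$, and at most $4.46$ for $d=2$. Under independence, the optimal relative excess is asymptotic to about $3.24/\log n$.

## 5. Concluding Remarks

Complete labelled cases are unnecessary for root-$n$ inference on the coefficients, but their absence has a lasting cost for prediction sets. The cost does not vanish under any finite number of conditional moment restrictions, and it vanishes only logarithmically under independence.

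For $d<\infty$, we have not found the exact optimal length at moderate signal strength. The expansion (7) is specific to Gaussian benchmarks, and we make no claim about its accuracy at practical sample sizes. Finally, our sets are randomized and need not be intervals. The lower bounds cover intervals, but the best constant among intervals may be larger.

## Appendix A. Preliminary

Let $W,W'$ be independent standard normal variables, and let $p_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Their generating function gives
$$e^{i\xi u}=\sum_{j\ge0}b_j(\xi)p_j(u),\qquad b_j(\xi)=e^{-\xi^2/2}(i\xi)^j/\sqrt{j!}.\tag{8}$$
Note that $|b_j(\xi)|^2$ is the probability of $j$ under the Poisson law with mean $\xi^2$.

For $c\ge1$, the functions
$$h_j(x)=(2c)^{1/4}p_j(\sqrt{2c}\,x)\,\phi(\sqrt{2c}\,x)^{1/2}$$
form an orthonormal basis of $L^2(\mathbb R)$. The first $J+1$ of them span the products of $e^{-cx^2/2}$ with polynomials of degree at most $J$. They satisfy $h_j'=\sqrt{c/2}\,(\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1})$ and $\|h_j\|_\infty\le c^{1/4}$ (Indritz, 1961).

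Write $\mathcal Ff(\omega)=\int f(x)e^{-i\omega x}dx$. All constants below are uniform for $c$ in compact subsets of $[1,\infty)$ and $\rho$ in compact subsets of $(0,\infty)$.

**Lemma 6** *Fix $\gamma_0\in(0,1)$ and let $B_m=p_m^2+p_{m-1}^2$. There is $C_1>0$ such that, for all large $m$ and all $\omega^2\le4(1-\gamma_0)m$, some polynomial $\Lambda_\omega$ of degree at most $2m$, continuous in $\omega$, satisfies*
$$|\Lambda_\omega(u)-e^{i\omega u}|\le e^{-C_1m}\{1+u^2B_m(u)\}\qquad\text{for all }u\in\mathbb R.$$

**Proof** Put $\xi=\omega/2$ and $E=\sum_{j\le m}b_j(\xi)p_j$. Since $p_j'=\sqrt j\,p_{j-1}$, we have $E'-i\xi E=-i\xi b_mp_m$. Integrating the derivative of $E(u)e^{-i\xi u}$ gives
$$|E(u)-e^{i\xi u}|\le|E(0)-1|+|\xi b_m|\,|u|\sup_{|v|\le|u|}|p_m(v)|.$$
The three-term recurrence gives $B_m'(u)=2up_{m-1}(u)^2$, so the supremum is at most $B_m(u)^{1/2}$. Also $|E(0)-1|\le\sum_{j>m}|b_j|$, because $|p_j(0)|\le1$.

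As $\xi^2\le(1-\gamma_0)m$, the Poisson tail bound makes $|b_m|$ exponentially small in $m$, and $|b_{j+1}|\le\sqrt{1-\gamma_0}\,|b_j|$ for $j\ge m$. Hence $|E(u)-e^{i\xi u}|\le e^{-C_2m}\{1+|u|B_m(u)^{1/2}\}$ for some $C_2>0$. Take $\Lambda_\omega=E^2$. ■

**Lemma 7** *Fix $\gamma>0$. For all large $J$ there are an $O(\sqrt J)$-Lipschitz function $\psi:\mathbb R\to[0,1]$ and a function $q\le\psi$, with $q\phi\in\operatorname{span}(h_0,\dots,h_J)$, such that*
$$\int\psi\le2z\Big\{1+\frac{(1+\gamma)\pi^2}{6cJ}\Big\},\qquad\int q\phi\ge1-\alpha+J^{-3/2},\qquad\int|q|\phi\le2.$$

**Proof** *Step 1: a band-limited approximation.* Consider the odd function
$$H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big\{\sum_{l\in\mathbb Z}\frac{\operatorname{sgn}l}{(x-l)^2}+\frac2x\Big\}.$$
Vaaler (1985, Theorem 6) proved that $H'/2$ is integrable and that $\mathcal F(H'/2)(2\pi s)$ equals $\pi s(1-|s|)\cot\pi s+|s|$ for $|s|<1$ and vanishes otherwise. This transform is $1-\pi^2s^2/3+O(|s|^3)$.

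From $\sum_l(x-l)^{-2}=(\pi/\sin\pi x)^2$ and the telescoping identity $\sum_{l\ge0}\{(x+l)(x+l+1)\}^{-1}=1/x$, we obtain for $x>0$
$$0\le1-H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\sum_{l\ge0}\frac1{(x+l)^2(x+l+1)^2}\le\min(1,x^{-3}).\tag{9}$$

For small $\gamma_0>0$, put $\Omega=(1-2\gamma_0)\sqrt{2cJ}$ and $a=z\{1+(1+\gamma_0)\pi^2/(3\Omega^2)\}$. Define
$$q_0(x)=\tfrac12H\Big\{\frac{\Omega(x+a)}{2\pi}\Big\}-\tfrac12H\Big\{\frac{\Omega(x-a)}{2\pi}\Big\},\qquad\psi=(q_0)_+.$$
The function $q_0$ is the convolution of $1_{[-a,a]}$ with a rescaling of $H'/2$. Thus $\int q_0=2a$, $|q_0|\le1$, $\|q_0'\|_\infty=O(\Omega)$, and $\mathcal Fq_0$ is bounded and supported in $[-\Omega,\Omega]$.

By (9), $q_0(x)\ge-C\Omega^{-3}(|x|+a)^{-3}$. Hence $\int\psi=2a+O(\Omega^{-3})$, which gives the first claim if $\gamma_0$ is small enough. Parseval's identity gives
$$\int q_0\phi=\int_{-a}^a\Big(\phi+\frac{\pi^2}{3\Omega^2}\phi''\Big)+O(\Omega^{-3})=1-\alpha+\frac{2\gamma_0\pi^2z\phi(z)}{3\Omega^2}+O(\Omega^{-3}).\tag{10}$$

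*Step 2: a minorant of the required form.* Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-z-1,z+1]$. By (9), equation (10) also holds for $\chi q_0$.

Define $v$ by $v(\sqrt c\,x)=\chi(x)e^{(c-1)x^2/2}q_0(x)$. Then $\mathcal Fv$ is the convolution of a fixed Schwartz function with a bounded function supported in $|\omega|\le(1-2\gamma_0)\sqrt{2J}$. So $\int|\mathcal Fv|=O(\sqrt J)$, and the part of this integral outside $I=\{|\omega|\le(1-\gamma_0)\sqrt{2J}\}$ decays faster than any power of $J$.

Apply Lemma 6 with $m=\lfloor J/2\rfloor-1$. For large $J$, the polynomial
$$v_1(u)=\operatorname{Re}\frac1{2\pi}\int_I\mathcal Fv(\omega)\Lambda_\omega(u)\,d\omega-J^{-3}\{1+u^2B_m(u)\}$$
has degree at most $J$ and satisfies $0\le v-v_1\le2J^{-3}(1+u^2B_m)$ on $\mathbb R$.

Put $q(x)=e^{-(c-1)x^2/2}v_1(\sqrt c\,x)$. Then $q\le\chi q_0\le\psi$, and $q\phi$ lies in the required span. Since $\mathbb E\{W^2p_j(W)^2\}=2j+1$,
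$$\int(\chi q_0-q)\phi=c^{-1/2}\,\mathbb E(v-v_1)(W)=O(J^{-2}).$$
Together with (10), this proves the remaining claims. ■

**Lemma 8** *Fix $\gamma>0$. For all large $J$ there is an even function $w$, orthogonal to $h_0,\dots,h_J$, with $\|w\|_\infty\le1/2$ and $\|w\|_2=O(1)$, such that every measurable $\psi:\mathbb R\to[0,1]$ satisfies*
$$\int\psi\ge2z\Big\{1+\frac{(1-\gamma)\pi^2}{6cJ}\Big\}+\frac1{\phi(z)}\Big\{\int\psi\phi(1+w)-(1-\alpha)\Big\}.$$

**Proof** Fix a large integer $m$ and a small $\gamma_0>0$. The Fejér kernel
$$F_m(x)=1+2\sum_{l=1}^m\Big(1-\frac l{m+1}\Big)\cos lx$$
takes values in $[0,m+1]$. Choose an even $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $\pm z$. Take its support so close to $\pm z$ that $G=\chi\{\phi-\phi(z)\}$ satisfies $|G|\le\phi/(4m)$.

Let $\Omega$ be the least multiple of $2\pi/z$ exceeding $(1+2\gamma_0)\sqrt{2cJ}$, and put
$$w_0(x)=\frac{G(x)}{\phi(x)}\{F_m(\Omega x)-1\},\qquad f=\phi(1+w_0).$$
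Then $|w_0|\le1/4$, and
$$f(x)-\phi(z)=\{\phi(x)-\phi(z)\}\{1-\chi(x)+\chi(x)F_m(\Omega x)\}$$
is nonnegative on $[-z,z]$ and nonpositive elsewhere. Therefore, for integrable $\psi$,
$$\int\psi f-\phi(z)\int\psi\le\int_{-z}^z\{f-\phi(z)\}=1-\alpha-2z\phi(z)+\int_{-z}^zG(x)\{F_m(\Omega x)-1\}\,dx.$$
We have $G(\pm z)=0$, $G'(\pm z)=\mp z\phi(z)$ and $\cos l\Omega z=1$. Integration by parts shows that the last integral equals
$$-\frac{4z\phi(z)}{\Omega^2}\sum_{l=1}^m\Big(1-\frac l{m+1}\Big)\frac1{l^2}+O(\Omega^{-3}).$$
The sum tends to $\pi^2/6$ as $m\to\infty$. For suitable $m$ and $\gamma_0$, the asserted inequality thus holds with $w_0$ and $\gamma/2$ in place of $w$ and $\gamma$.

It remains to impose orthogonality. Let $v=w_0/h_0$. By (8) and Fourier inversion,
$$\langle w_0,h_j\rangle=\frac1{2\pi}\int\mathcal Fv(\omega)\,b_j(\omega/\sqrt{2c})\,d\omega.$$
Here $\mathcal Fv$ is a fixed linear combination of the translates of one Schwartz function by $\pm\Omega,\dots,\pm m\Omega$. The integral of $|\mathcal Fv|$ is bounded, and its part over $|\omega|\le(1+\gamma_0)\sqrt{2cJ}$ decays faster than any power of $J$. Outside that range, the Poisson lower-tail bound makes $|b_j(\omega/\sqrt{2c})|$ exponentially small in $J$, uniformly in $j\le J$.

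Hence $w=w_0-\sum_{j\le J}\langle w_0,h_j\rangle h_j$ satisfies $\|w-w_0\|_\infty=O(J^{-2})$. It is even, $\|w\|_2\le\|w_0\|_2$, and it has all the stated properties. ■

**Lemma 9** *Let $\rho>0$, $\cosh t=1+\rho^2$ and $c=\coth t$. Put $D=W+\rho W'$ and $\mathcal Aw(y)=\mathbb E\{w(W)\mid D=y\}$. There is $\mu_0>0$, continuous in $\rho$, such that with $\mu_j=\mu_0e^{-tj}$,*
$$\mathbb E\{\mathcal Aw(D)\}^2=\sum_j\mu_j\langle w,h_j\rangle^2\qquad\text{for }w\in L^2(\mathbb R).\tag{11}$$
*For $q$ from Lemma 7, the function $g=\sum_{j\le J}\mu_j^{-1}\langle q\phi,h_j\rangle\mathcal Ah_j$ satisfies $\mathbb Eg(x+\rho W')=q(x)$ and*
$$\|g^{(s)}\|_\infty+\mathbb E\{g^{(s)}(D)\}^2\le CJ^2e^{tJ},\qquad s=0,1,2.\tag{12}$$

**Proof** Let $\widetilde W$ be a conditionally independent copy of $W$ given $D$. The pair $(W,\widetilde W)$ is standard bivariate normal with correlation $1/(1+\rho^2)=1/\cosh t$. Its density is proportional to
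$$\exp\Big\{-\frac{c\coth t}2(x^2+y^2)+\frac{c\,xy}{\sinh t}\Big\}.$$
By Mehler's formula, this expression is a constant multiple of $\sum_je^{-tj}h_j(x)h_j(y)$. Now (11) follows from $\mathbb E\{\mathcal Aw(D)\}^2=\mathbb E\{w(W)w(\widetilde W)\}$. Similarly,
$$\mathbb E\,\mathcal Ah_j(x+\rho W')=\mathbb E\{h_j(\widetilde W)\mid W=x\}=\mu_jh_j(x)/\phi(x),$$
which gives the identity for $g$.

Write $g=\mathcal Aw$ with $w=\sum_{j\le J}\mu_j^{-1}\langle q\phi,h_j\rangle h_j$. Since $|\langle q\phi,h_j\rangle|\le2\|h_j\|_\infty$, the $j$-th coefficients of $w$, $w'$ and $w''$ are $O(Je^{tj})$, and they vanish for $j>J+2$. Given $D=y$, the variable $W$ is normal with mean $y/(1+\rho^2)$ and constant variance, so $g^{(s)}=(1+\rho^2)^{-s}\mathcal A(w^{(s)})$. Summing geometric series, and using (11) for the second term, proves (12). ■

**Lemma 10** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with $\lambda|\xi_1|\le1/2$. Each of the inequalities*
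$$\operatorname{ave}_i\Gamma(\xi_i)\le\mathbb E\xi_1+\zeta,\qquad\mathbb E\Gamma(\xi_1)\le\operatorname{ave}_i\xi_i+\zeta$$
*fails with probability at most $e^{-m\lambda\zeta}$.*

**Proof** For $|v|\le1/2$, we have $e^{v-v^2}\le1+v$ and $e^{-v}\le1-v+v^2$. Thus $\mathbb Ee^{\lambda\Gamma(\xi_1)}\le e^{\lambda\mathbb E\xi_1}$ and $\mathbb Ee^{-\lambda\xi_1}\le e^{-\lambda\mathbb E\Gamma(\xi_1)}$. Apply Markov's inequality to the products. ■

## Appendix B. Proofs for Main Text

We call a quantity *negligible* if it is $O(n^{-a})$ for some $a>0$, uniformly over the laws considered. Negligible quantities are $o(\zeta)$, even after multiplication by $\log n$. By (B1), $\mathbb P(|Y_0|>\log n)$ is negligible.

**Proof of Theorem 2.** Condition on a pilot with $\|\hat\beta-\beta^\star\|_2\le r_n$. By (B1) and Hölder's inequality, each sample average in Section 2.2 has bias $O(r_n)$ and variance $O(1/n)$. Chebyshev's inequality gives $\hat m_s=m_s+O(r_n+n^{-1/4})$ for all $s\le M$, outside an event of negligible probability.

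The conditional $s$-th moment of $Y_0-X_0^\top\hat\beta$ is $m_s+O(r_n)$, so it lies within $\zeta$ of $\hat m_s$. On this good event, (3) yields
$$\mathbb P\{\hat q(Y_0-X_0^\top\hat\beta)\ge U\mid\text{data}\}\ge\mathbb E\{\hat q(Y_0-X_0^\top\hat\beta)\mid\text{data}\}\ge1-\alpha+\zeta.\tag{13}$$
The truncation and the bad event cost a negligible amount, so the rule is valid for large $n$.

Let $q$ be feasible for $L_M(F)$ and let $0<a<1$. The polynomial $(1-a)q(u)+a\{1-\alpha u^2/(2\sigma^2)\}$ is at most 1, and its integral against $F$ is at least $1-\alpha+a\alpha/2$. It is therefore feasible for (3) on the good event when $n$ is large. On the bad event the length is at most $2\log n$. By convexity,
$$\limsup_n\mathbb E|\widehat C_1(X_0)|\le(1-a)\int q_++O(a).$$
Let $a\to0$ and take the infimum over $q$. ■

**Proof of Theorem 3.** *Step 1: laws that generate the same data.* Let $w\in C_c^\infty(\mathbb R)$ satisfy $\int u^sw(u)\,du=0$ for $0\le s\le M$. Then $w=G^{(M+1)}$ for some $G\in C_c^\infty$.

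Let $\phi_\Sigma$ be the density of $X$. Take a nonzero $\chi\in C_c^\infty(\mathbb R^\kappa)$ with $0\le\chi\le1$, and put $\bar\chi(x)=\chi\{(\Sigma^{-1}x)_T\}$ and $B=\phi_\Sigma\bar\chi$. For $A\subseteq T$, write $\partial_A=\prod_{j\in A}\partial/\partial x_j$. We have $\partial_j\phi_\Sigma=-(\Sigma^{-1}x)_j\phi_\Sigma$, and the entries of $\Sigma^{-1}$ are bounded by $R$. Hence $|\partial_AB|\le C\phi_\Sigma$, where $C$ depends only on $\chi$, $\kappa$ and $R$.

Add to the density of $(X,Y)$ under $P_0$ the function
$$Q(x,y)=\frac{\sigma^M}{\prod_{j\in T}(-\beta_j^\star)}\ \partial_y^{d+1}\partial_T\Big\{B(x)\,G\Big(\frac{y-x^\top\beta^\star}\sigma\Big)\Big\},$$
and call the resulting signed measure $P_1$.

Integration by parts gives $\int y^sQ\,dy=0$ for $0\le s\le d$. So the law of $X$ and the first $d$ conditional moments are unchanged. For each $k$, the set $T$ contains some $j\notin\mathcal I(k)$, and $\int Q\,dx_j=0$. So the law of $(Y,Z^{(k)})$ is unchanged. In particular, $\mathbb EY$ and $\mathbb E(XY)$ are unchanged, and (1) holds with the same $\beta^\star$.

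By Leibniz's rule, the density of $(X,\epsilon/\sigma)$ under $P_1$ is
$$\phi_\Sigma(x)\{\phi(u)+\bar\chi(x)w(u)\}+\sum_{\emptyset\ne A\subseteq T}\ \prod_{j\in A}\Big(-\frac\sigma{\beta_j^\star}\Big)\,\partial_AB(x)\,G^{(M+1-|A|)}(u).\tag{14}$$
Its marginal in $u$ is $\phi+\mathbb E\bar\chi(X)\,w$. If (14) is nonnegative and $\|\epsilon\|_{\psi_2}\le R$, then $P_1\in\mathcal P_d$, and the data have the same distribution under $P_1$ and $P_0$.

For a rule $\widehat C$, write $\Psi(x,u)=\mathbb P_{P_0}\{x^\top\beta^\star+\sigma u\in\widehat C(x)\}$ and $\psi(u)=\mathbb E\Psi(X,u)$. Its expected length under $P_0$ is $\sigma\int\psi$. Its coverage under $P_1$ is the integral of $\Psi$ against (14).

*Step 2: part (i).* The functions $1,u,\dots,u^{M+1},1_{[-z,z]}$ are linearly independent. We may therefore choose $w$ in Step 1 with $\int u^{M+1}w\ne0$ and $\int_{-z}^zw<0$. Scale $w$ down until (14) lies between $0$ and $2\phi_\Sigma\phi$.

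A direct calculation shows that a variable with density at most $3\phi$ has $\psi_2$-norm at most 3. Since $\sigma\le R/3$, we get $P_1\in\mathcal P_d$. This law has a different $m_{M+1}$, and $P_1(|\epsilon|\le z\sigma)<1-\alpha$.

Validity at $P_0$ implies
$$\int\psi-2z\ge\iint\big|\Psi(x,u)-1_{[-z,z]}(u)\big|\,\big|1-\phi(u)/\phi(z)\big|\,\phi_\Sigma(x)\,dx\,du.$$
Suppose that valid rules, at any sample sizes, had lengths tending to $2z\sigma$. Then $\Psi$ would converge to $1_{[-z,z]}$ in $P_0$-probability, and hence in $P_1$-probability. Their coverage under $P_1$ would tend to a limit below $1-\alpha$, a contradiction.

*Step 3: a limiting rule.* Suppose that (ii) fails. Then there is a sequence of problems and valid rules with $b=\sigma/\min_{j\in T}|\beta_j^\star|\to0$ and $\int\psi\le L_M-\gamma$. Along a subsequence, $\psi$ converges weak-star in $L^\infty$ to some $\psi_\infty$ with $0\le\psi_\infty\le1$ and $\int\psi_\infty\le L_M-\gamma$.

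Fix $\chi$, and fix $w$ as in Step 1 with $\phi+w>0$. The sum in (14) is $O(b)\phi_\Sigma(x)$ and vanishes for $u$ outside a fixed compact interval. On that interval, $\phi+\bar\chi w\ge\min(\phi,\phi+w)$ is bounded away from zero. So (14) eventually lies between $0$ and $C\phi_\Sigma\phi$. Also $\|\epsilon\|_{\psi_2}=O(\sigma)=O(bR)$ under $P_1$. Thus $P_1\in\mathcal P_d$ eventually, and validity gives
$$1-\alpha\le\int\psi(\phi+w)+\|w\|_1\,\mathbb E\{1-\bar\chi(X)\}+O(b).$$
The covariance matrix of $(\Sigma^{-1}X)_T$ has norm at most $R$, so the middle term is uniformly small if $\chi=1$ on a large ball. Passing to the limit and then enlarging the ball, we find
$$\int\psi_\infty(\phi+w)\ge1-\alpha.\tag{15}$$

*Step 4: duality.* For $a\in\mathbb R^{M+1}$, let $v(a)$ be the infimum of $\int\psi_\infty(\phi+w)$ over all $w\in C_c^\infty$ with $\phi+w>0$ and $\int u^sw=a_s$ for $0\le s\le M$. The function $v$ is convex, nonnegative and finite near $0$, and $v(0)\ge1-\alpha$ by (15). A subgradient at $0$ provides a polynomial $q$ of degree at most $M$ such that
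$$\int\psi_\infty(\phi+w)\ge1-\alpha+\int qw\qquad\text{whenever }w\in C_c^\infty\text{ and }\phi+w>0.$$
Taking large multiples of nonnegative $w$ shows that $q\le\psi_\infty$ almost everywhere, and hence $q\le1$ everywhere. Letting $w\to-\phi$ pointwise with $|w|<\phi$ shows that $\int q\phi\ge1-\alpha$. Therefore $\int\psi_\infty\ge\int q_+\ge L_M$, which contradicts Step 3. ■

**Proof of Theorem 4.** A polynomial that is bounded above cannot have odd degree, so $L_{2m+1}=L_{2m}$.

The choice $q(u)=1-\alpha u^2$ gives $L_2\le4/(3\sqrt\alpha)$. Conversely, consider the law that puts mass $1-3\alpha$ at $0$ and spreads mass $3\alpha$ uniformly over $[-\alpha^{-1/2},\alpha^{-1/2}]$. It has mean 0 and variance 1. Every feasible quadratic therefore satisfies
$$1-\alpha\le1-3\alpha+\tfrac32\alpha^{3/2}\int q_+,$$
which is the matching lower bound.

For the expansion, take $c=1$ and $J=M$. The function $q$ in Lemma 7 is then a feasible polynomial with $q_+\le\psi$, and this gives the upper bound. For any feasible $q$, the function $w$ in Lemma 8 satisfies $\int q\phi w=0$. Hence $\int q_+\phi(1+w)\ge\int q\phi\ge1-\alpha$, and Lemma 8 with $\psi=q_+$ gives the lower bound. Let $\gamma\to0$. ■

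**Proof of Theorem 5.** *Step 1: the lower bound.* Put $\rho^2=\eta^2/\sigma^2-1$, $c=\coth t$ and $J=\lceil(1+\gamma)\log n/t\rceil$, and take $w$ from Lemma 8. By (11), $\mathbb E\{\mathcal Aw(D)\}^2=O(n^{-1-\gamma})$. In particular, $\bar w=\int\phi w=\mathbb E\mathcal Aw(D)$ is negligible.

Obtain $P_1$ from $P_0$ by giving $\epsilon/\sigma$ the density $f=\phi(1+w)/(1+\bar w)$, independently of $X$. This density is even and at most $3\phi$, so $P_1\in\mathcal P_\infty$.

Under both laws, $\delta^{(k)}$ is independent of $Z^{(k)}$ and equals $\epsilon$ plus an independent $N(0,\eta_k^2-\sigma^2)$ variable. If $\eta_k=\eta$, the likelihood ratio of one observation in group $k$ is
$$\{1+\mathcal Aw(\delta^{(k)}/\sigma)\}/(1+\bar w),$$
so its $\chi^2$-divergence is $O(n^{-1-\gamma})$. If $\eta_k>\eta$, further independent noise is added, which cannot increase the divergence. The unlabelled data have the same law under $P_0$ and $P_1$. Hence the total variation distance between the two laws of the data is $O(n^{-\gamma/2})$.

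For a valid rule, define $\psi$ as in the proof of Theorem 3. Validity at $P_1$ gives $\int\psi f\ge1-\alpha-O(n^{-\gamma/2})$. Lemma 8 then shows that, up to a negligible term,
$$\mathbb E_{P_0}|\widehat C(X_0)|\ge2z\sigma\Big\{1+\frac{(1-\gamma)\pi^2}{6cJ}\Big\}.$$
Since $cJ\sim(1+\gamma)\log n/(t\tanh t)$ and $\gamma$ is arbitrary, the lower bound in (7) follows.

*Step 2: validity of $\widehat C_2$.* From now on, $c$, $J$ and $\psi$ are as in Section 2.3. Let $P\in\mathcal P_\infty$. Whenever the rule returns $\widehat C_1$, inequality (13) applies outside an event of negligible probability. So condition on a pilot with $\|\hat\beta-\beta^\star\|_2\le r_n$ and $\hat\sigma^2,\hat\rho^2\in[R^{-2},R^2]$.

By (12), $\lambda\|g_j\|_\infty\le n^{-\gamma+o(1)}$ for $j\le6$. Thus Lemma 10 applies, and its failure probabilities decay faster than any power of $n$. By (4),
$$g_{j+1}(y)\le\Gamma\{g_j(y')\}\le g_j(y')\qquad\text{whenever }|y-y'|\le\Delta.\tag{16}$$

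Let $\epsilon'$ be an independent copy of $\epsilon/\hat\sigma$, let $[\epsilon']$ be its nearest point in $n^{-1}\mathbb Z$, and let $\mathbb E'$ integrate over $\epsilon'$ only. Put
$$V_l^\star=(X_l^\top\beta^\star-Z_l^{(k)\top}\hat\theta^{(k)})/\hat\sigma,\qquad\xi_l=\mathbb E'g_2(\epsilon'+V_l^\star).$$
Because $\epsilon$ is independent of $X$, each $\delta_i$ has the law of $\epsilon'+V_1^\star$. We may assume that at most $n$ unlabelled subjects are used in (5), discarding any others. Then (B1) gives $\max_l|V_l-V_l^\star|+1/n\le\Delta$ outside an event of negligible probability.

Outside a further event of negligible probability,
$$\begin{aligned}\operatorname{ave}_i\,g_4(\delta_i)&\le\mathbb Eg_3(\epsilon'+V_1^\star)+\zeta\le\mathbb E\Gamma(\xi_1)+\zeta\\&\le\operatorname{ave}_l\,\xi_l+2\zeta\le\mathbb E'\operatorname{ave}_l\,g_1([\epsilon']+V_l)+2\zeta.\end{aligned}$$
The first inequality uses (16) and Lemma 10, and the second uses (16) and the concavity of $\Gamma$. The third is Lemma 10, and the fourth is (16).

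The product $\|g_1\|_\infty\mathbb P(|[\epsilon']|>\log n)$ is negligible. So if (5) and (6) hold, then $\mathbb E'\psi([\epsilon'])\ge1-\alpha+\zeta$ up to a negligible term. Since $\psi$ is $O(\sqrt{\log n})$-Lipschitz, the same is true of the conditional mean of $\psi\{(Y_0-X_0^\top\hat\beta)/\hat\sigma\}$. Whichever set is returned, the overall coverage is thus at least $1-\alpha+\zeta-o(\zeta)$.

*Step 3: the checks succeed at $P_0$.* Condition on a pilot with the accuracy in (C1) and (C2). Then $\hat t\to t$, and $\hat\sigma^2$ and $\hat\rho^2$ lie in the required range for large $n$.

The variables $V_l$ and $\delta_i$ are centred Gaussian, with standard deviations $\hat\rho+O(r_n)$ and $(1+\hat\rho^2)^{1/2}+O(r_n)$. Rescale them to $\widetilde V_l\sim N(0,\hat\rho^2)$ and $D_i\sim N(0,1+\hat\rho^2)$. Outside an event of negligible probability, no variable moves by more than $\Delta$.

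By (16), Lemmas 9 and 10, and a union bound over the $O(n\log n)$ grid points,
$$\operatorname{ave}_l\,g_1(x+V_l)\le\operatorname{ave}_l\,\Gamma\{g(x+\widetilde V_l)\}\le q(x)+\zeta\le\psi(x)+\zeta$$
throughout the grid, except with negligible probability. This is (5). In the same way,
$$\operatorname{ave}_i\,g_4(\delta_i)\ge\operatorname{ave}_i\,g_5(D_i)\ge\mathbb Eg_6(D_1)-\zeta.$$

As $\Gamma$ is increasing on the relevant range, $g_6(y)$ is its sixfold iterate applied to $\inf_{|u|\le6\Delta}g(y+u)$. Taylor's theorem therefore gives
$$g_6\ge g-b-C\lambda(g^2+b^2),\qquad b(y)=6\Delta|g'(y)|+18\Delta^2\|g''\|_\infty.$$
We have $e^{\hat tJ}\le n^{1-2\gamma}$ and $\Delta=n^{-1/2+o(1)}$. By (12), $\mathbb Eb(D_1)^2\le n^{-2\gamma+o(1)}$ and $\lambda\mathbb Eg(D_1)^2\le n^{-\gamma+o(1)}$. Also $\mathbb Eg(D_1)=\int q\phi$. Consequently,
$$\mathbb Eg_6(D_1)\ge1-\alpha+J^{-3/2}-n^{-\gamma+o(1)}\ge1-\alpha+5\zeta$$
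for large $n$, and (6) holds except with negligible probability.

*Step 4: the length.* Every returned set has length at most $2\log n$, so the exceptional events contribute a negligible amount. Otherwise, the conditional expected length is at most $\hat\sigma\int\psi$. Here $\hat\sigma=\sigma+O(r_n)$ and $cJ\sim(1-2\gamma)\log n/(t\tanh t)$. Lemma 7 gives
$$\mathbb E_{P_0}|\widehat C_2(X_0)|\le2z\sigma\Big[1+\Big\{\frac{1+\gamma}{1-2\gamma}\cdot\frac{\pi^2}6+o(1)\Big\}\frac{t\tanh t}{\log n}\Big].$$
Letting $\gamma\to0$ proves the upper bound in (7). ■

## References

Timothy B. Armstrong, Michal Kolesár, and Mikkel Plagborg-Møller. Robust empirical Bayes confidence intervals. *Econometrica*, 90(6):2567–2602, 2022.

Itai Benjamini, Ori Gurel-Gurevich, and Ron Peled. On k-wise independent distributions and Boolean functions. *arXiv:1201.3261*, 2012.

Raymond J. Carroll and Peter Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83(404):1184–1186, 1988.

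Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

Herbert A. David and Haikady N. Nagaraja. *Order Statistics*, third edition. Wiley, 2003.

Jianqing Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3):1257–1272, 1991.

Jack Indritz. An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, 12(6):981–983, 1961.

Keiiti Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1962.

Jing Lei, Max G'Sell, Alessandro Rinaldo, Ryan J. Tibshirani, and Larry Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523):1094–1111, 2018.

Alireza Moayedikia. Conformal fusion under missing modalities. *arXiv:2608.07183*, 2026.

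Aaditya Ramdas and Tudor Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *arXiv:2304.02611*, 2023.

Benedict M. Risebrow and Thomas B. Berrett. Semi-supervised linear regression with missing covariates. *arXiv:2602.13729*, 2026.

Shanshan Song, Yuanyuan Lin, and Yong Zhou. Semi-supervised inference for block-wise missing data without imputation. *Journal of Machine Learning Research*, 25:1–36, 2024.

Jeffrey D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12(2):183–216, 1985.

Vladimir Vovk, Alexander Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Zhen Xie. Nonparametric empirical Bayes confidence intervals. *arXiv:2605.08551*, 2026.

Fei Xue, Rong Ma, and Hongzhe Li. Semi-supervised statistical inference for high-dimensional linear regression with blockwise missing data. *arXiv:2106.03344*, 2021.

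Guan Yu, Quefeng Li, Dinggang Shen, and Yufeng Liu. Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association*, 115(531):1406–1419, 2020.

Margaux Zaffran, Aymeric Dieuleveut, Julie Josse, and Yaniv Romano. Conformal prediction with missing values. In *Proceedings of the 40th International Conference on Machine Learning*, pages 40578–40604, 2023.

Margaux Zaffran, Julie Josse, Yaniv Romano, and Aymeric Dieuleveut. Predictive uncertainty quantification with missing covariates. *arXiv:2405.15641*, 2024.

Minxing Zheng, Wenbin Zhou, and Shixiang Zhu. Conformal inference for latent variables. *arXiv:2608.03607*, 2026.
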